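\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\ii}{\mathrm i}
\newcommand{\bz}{\bar\zeta}
\title{\bf Minimax Latent Bias of the Random Effects Covariance in Linear Mixed Models with Additive Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For linear mixed models (LMMs), the hierarchical gamma-divergence comes with a latent bias bound that is linear in the overlap between the outliers and the model. We ask how far such a bound can be improved by any estimator. We consider bounded parameters, regular designs, clusters of size $n$, and outlier distributions that may vary between observations. Suppose the outlying errors are independent of the random effects and have small overlap $\nu$, and that outlying random effects are sufficiently rare or remote. Then the minimax latent bias has order $\nu$ for the fixed effects and the error variance, but order $\nu^2/n$ for the random effects covariance matrix. When small fractions $\nu$ of the errors and $\eta$ of the random effects have arbitrary distributions, a closed-form estimator of this matrix from $m$ clusters attains the rate $m^{-1/2}+\eta+\nu^2$, which is minimax for bounded $n$. In the one-way layout with known error variance and growing clusters, we find the exact constant multiplying $\nu^2$ when $m^{-1/2}+\eta$ lies between consecutive positive even powers of $\nu$. It is determined by the largest zero of a Hermite polynomial. Finally, if outlying errors may depend on the random effects, no estimator has worst-case bias of smaller order than $\nu/\sqrt{n\log(1/\nu)}$.
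\end{abstract}

\section{Introduction}

In a linear mixed model (LMM), an outlier can be a single error or the random effect of a whole cluster. Many estimators limit the resulting damage. Some bound the estimating equations \citep{RW,Koller}, some use high breakdown criteria \citep{Lop}, and some work with pairs of observations \citep{AY,Ghosh} in order to cope with the cellwise contamination of \citet{Alq}. Their robustness is usually described by influence functions and breakdown points.

\citet{SHW} apply the $\gamma$-divergence at both levels of the model and study the \emph{latent bias} \citep{FE}, the error that remains with infinitely many clusters. Their Theorem 1 bounds it by $O(\nu)$, relative to a pseudo-true parameter, where $\nu$ measures the overlap between the outliers and the model. The same bound is given for all parameters. Linear dependence is what one expects, since it is optimal for location and covariance under Huber contamination \citep{Huber,CGR}.

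In this article, we show that the random effects covariance matrix $R$ behaves differently. Suppose the outlying errors are \emph{additive}, meaning that they are independent of the random effects, as in the simulations of \citet{SHW}. For regular designs, small $\nu$, and sufficiently rare or remote outlying random effects, the best possible latent bias for $R$ has order $\nu^2/n$, uniformly in the cluster size $n$. Here bias is measured from the true parameter, and $\nu$ is a version of the overlap that does not refer to any estimator. We also give a closed-form estimator with quadratic bias when outliers are rare, and exact minimax constants in the one-way layout. A last construction shows that additivity is needed. If outlying errors can depend on the random effects, as the theory of \citet{SHW} permits, then for bounded $n$ the linear order can be improved by at most a factor $\sqrt{\log(1/\nu)}$.

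To our knowledge, earlier minimax results for contamination at two levels concern means and distributions, and not variance components \citep{QV,ABLY}. Closest in technique is \citet{Kotekal}, who used moment matching to find the minimax rate for the variance of normal noise added to bounded means. In our problem no means are bounded, and their role is played by the shifts that outliers can imitate. Our exact constants use moment matrices and Gauss quadrature, following \citet{Lindsay} and \citet{WY}. Our closed-form estimator combines the sum and difference identity of \citet{GK} with a characteristic function scale \citep{MHL}. Its bias is a product of two small terms, as in doubly robust estimation.

Section 2 defines the contamination classes, Section 3 describes the estimators, and Section 4 states the results. Section 5 discusses what remains open. The proofs are in the Supplementary Material.

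\section{Linear Mixed Models and Additive Contamination}

We observe
\[
y_{ij}=x_{ij}^\top\beta+z_{ij}^\top b_i+\ep_{ij},\qquad i=1,\dots,m,\quad j=1,\dots,n,
\]
with fixed covariates $x_{ij}\in\mathbb R^p$ and $z_{ij}\in\mathbb R^q$, which form the rows of $X_i$ and $Z_i$. A subscript $B\subset\{1,\dots,n\}$ selects rows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a fixed $K\ge4$, the parameter $\theta=(\beta,\sigma^2,R)$ lies in
\[
\Theta=\{|\beta|\le K,\ \ K^{-1}\le\sigma^2\le K,\ \ 0\preceq R\preceq KI\}.
\]
Call a set $B$ of $q$ rows of cluster $i$ a \emph{block} if $\|Z_{iB}^{-1}\|\le K$. The design is \emph{regular} if:
\begin{itemize}
\item[(C1)] $|x_{ij}|\le K$, $|z_{ij}|\le K$, and $(mn)^{-1}\sum_{i,j}x_{ij}x_{ij}^\top\succeq K^{-1}I$.
\item[(C2)] Every cluster contains at least $\max(2,n/K)$ disjoint blocks.
\end{itemize}
For a random intercept, (C2) says only that $n\ge2$. For large $n$ and $K$, it follows from the assumption of \citet{SHW} that the $z_{ij}$ are bounded and $Z_i^\top Z_i/n$ is uniformly positive definite. Indeed, this property survives the deletion of a small fraction of rows, and the Cauchy--Binet formula then supplies a further block.

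\subsection{Contamination classes}

We assume that all $b_i$ and $\ep_{ij}$ are independent, with
\begin{equation}\label{mix}
\ep_{ij}\sim(1-\zeta_{1ij})N(0,\sigma^2)+\zeta_{1ij}\delta_{ij},\qquad
b_i\sim(1-\zeta_{2i})N(0,R)+\zeta_{2i}\delta_i .
\end{equation}
The contamination probabilities are at most a fixed $\bz\in(0,1)$. They and the distributions $\delta_{ij},\delta_i$ are unknown and may vary freely with the indices, in particular through the covariates. For $\gamma\ge0$, let $\cP_\gamma(\theta;\nu,\eta)$ contain all such laws for which, for all $i$ and $j$,
\begin{equation}\label{overlap}
\zeta_{1ij}\int e^{-\gamma d^2/(2\sigma^2)}\delta_{ij}(\mathrm dd)\le\nu,\qquad
\zeta_{2i}\int E\,e^{-\gamma(z_{ij}^\top b+\ep_{ij})^2/(2\sigma^2)}\delta_i(\mathrm db)\le\eta .
\end{equation}
These are powered density overlaps in the manner of \citet{FE}, multiplied by the contamination probabilities. They differ from the quantities of \citet{SHW}, which involve the fitted random effects of one particular method.

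When $\gamma>0$, heavy contamination is allowed if it is remote. When $\gamma=0$, condition \eqref{overlap} reads $\zeta_{1ij}\le\nu$ and $\zeta_{2i}\le\eta$, and no separation is required. Note that $\cP_0\subset\cP_\gamma$.

\subsection{Minimax error and latent bias}

Let $r_m(R)$ be the infimum of those $r$ for which some estimator satisfies
\[
P(\|\widehat R-R\|>r)\le1/4\qquad\text{for all }\theta\in\Theta\text{ and }P\in\cP_\gamma(\theta;\nu,\eta).
\]
The \emph{minimax latent bias} is $r_\infty(R)=\limsup_{m\to\infty}r_m(R)$, along any given sequence of regular designs. We define these quantities for $\beta$ and $\sigma^2$ in the same way.

\section{Robust Estimation of the Covariance Matrix}

\subsection{A closed-form estimator}

Let $\widetilde\beta$ minimize the convex function $\sum_{i,j}\{1+(y_{ij}-x_{ij}^\top\beta)^2\}^{1/2}$. In each cluster choose disjoint blocks $B$ and $B'$, and form two crude predictions
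\[
\widetilde b_i=Z_{iB}^{-1}(y_i-X_i\widetilde\beta)_B,\qquad
\widetilde b_i'=Z_{iB'}^{-1}(y_i-X_i\widetilde\beta)_{B'} .
\]
We estimate $v^\top Rv$ by
\begin{equation}\label{cos}
\widehat Q(v)=\frac12\log\frac{\sum_i\cos\{v^\top(\widetilde b_i-\widetilde b_i')\}}{\sum_i\cos\{v^\top(\widetilde b_i+\widetilde b_i')\}},
\end{equation}
with $\widehat Q(v)=0$ unless both sums are positive. With $v_1,\dots,v_q$ the coordinate vectors, put $\widehat R_{ab}=\{\widehat Q(v_a+v_b)-\widehat Q(v_a-v_b)\}/4$. This estimator uses neither $\nu$ nor $\eta$.

At the true $\beta$, outliers confined to one block multiply the expectations of the two cosines by the same factor. They therefore leave the ratio of the expected sums unchanged. Bias arises only when both blocks are hit.

\subsection{Products over many blocks}

Larger clusters allow more. The estimator behind Theorem~\ref{main} multiplies density-weighted residuals from $k$ blocks, after removing the normal random effect by Fourier inversion. If the right variance has been removed, the product has mean at most $(C\nu)^k$. A leftover normal effect with variance $s^2$ contributes about $(cs\sqrt k)^k$, and so is detected once $s^2$ exceeds a multiple of $\nu^2/k$. By (C2), $k$ can be of order $n$. Section~\ref{S2} gives the construction in full.

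\section{Limits of Robustness}

Below, $c$, $C$, $\nu_0$ and $m_0$ are positive constants that depend only on $p,q,K,\gamma$ and $\bz$. In particular, they do not depend on $n$.

\begin{thm}\label{main}
Assume \eqref{mix}, (C1) and (C2), and let $\gamma\ge0$ and $0<\nu\le\nu_0$. There is $\eta_0>0$, depending also on $n$ and $\nu$, such that for $0\le\eta\le\eta_0$,
\[
c\,\frac{\nu^2}{n}\le r_\infty(R)\le C\,\frac{\nu^2}{n},\qquad
c\nu\le r_\infty(\beta)\le C\nu,\qquad c\nu\le r_\infty(\sigma^2)\le C\nu .
\]
One estimator, which depends on $\nu$, meets all three upper bounds with probability tending to one, uniformly over the class. The lower bounds hold for $r_m$, for every $m$ and every $\eta\ge0$.
\end{thm}

The lower bound for $R$ is an exact imitation. With suitably chosen values, outliers that strike independently with probability $\nu$ reproduce an additional normal random effect with variance of order $\nu^2/n$.

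The next result accounts for sampling error and for outlying random effects.

\begin{thm}\label{finite}
Assume \eqref{mix}, (C1) and (C2), and let $\gamma=0$, $\nu,\eta\le\nu_0$ and $m\ge m_0$. Then
\[
c\,(m^{-1/2}+\eta+\nu^2/n)\le r_m(R)\le C\,(m^{-1/2}+\eta+\nu^2).
\]
The estimator defined by \eqref{cos} satisfies $\|\widehat R-R\|\le C(\eta+\nu^2)+O_p(m^{-1/2})$, uniformly over the class.
\end{thm}

For bounded $n$ and $\eta=O(m^{-1/2})$, it follows that $R$ can be estimated at the parametric rate if and only if $\nu=O(m^{-1/4})$. For $\beta$ and $\sigma^2$, that rate requires $\nu=O(m^{-1/2})$.

In the one-way layout we can find the constant. Let $\lambda_k$ be the largest zero of the degree $k$ orthogonal polynomial of $N(0,1)$, the Hermite polynomial. Thus $\lambda_2^2=1$, $\lambda_3^2=3$ and $\lambda_4^2=3+\sqrt6$.

\begin{thm}\label{sharp}
Assume \eqref{mix} with $x_{ij}=z_{ij}=1$, $\gamma=0$, and $\sigma$ fixed and known. Fix an integer $k\ge2$, and let $\nu\to0$ with
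\[
\nu^{2k}\ll \eta+m^{-1/2}\ll\nu^{2k-2},
\]
where $a\ll b$ means $a/b\to0$. Suppose that either (a) $n\to\infty$, or (b) $n\ge2k-2$ and the class is restricted to errors that are identically distributed within each cluster. Then
\[
r_m(R)=\{1+o(1)\}\,\frac{\pi\sigma^2\nu^2}{4\lambda_k^2}.
\]
The lower bound holds for every $n$, in both classes.
\end{thm}

Huber's minimax bias for a normal location is asymptotically $\sqrt{\pi/2}\,\sigma\nu$. The error in Theorem~\ref{sharp} is its square divided by $2\lambda_k^2$. The constant steps down from $\pi/4$ to $\pi/12$ and onward as $\eta+m^{-1/2}$ passes successive even powers of $\nu$. The theorem also explains the restriction on $\eta$ in Theorem~\ref{main}. If $\eta$ is a fixed power of $\nu$, the latent bias is at least a multiple of $\nu^2$ however large the clusters are.

Finally, we drop additivity.

\begin{thm}\label{dep}
Assume (C1), and let $\gamma=0$, $\eta=0$ and $0<\nu\le\nu_0$. Enlarge the class by letting $\delta_{ij}$ depend on $b_i$, with the errors independent given $b_i$. Then, for every $m$,
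\[
r_m(R)\ge\frac{c\,\nu}{\sqrt{n\log(1/\nu)}} .
\]
\end{thm}

\section{Discussion}

A latent bias bound that is linear in the overlap has the right order for the fixed effects and the error variance. For the random effects covariance, the answer depends on how the outliers arise. Under the conditions of Theorem~\ref{main}, additive outliers allow the order $\nu^2/n$ and no better. Outliers that depend on the random effects force a nearly linear order.

Several questions remain. We have not proved an upper bound matching Theorem~\ref{dep}, nor determined the exact bias of the hierarchical $\gamma$-divergence estimator itself. The estimator in Theorem~\ref{main} searches a fine grid and may need very many clusters. It establishes what is possible, while \eqref{cos} is the natural starting point for a practical method. Lastly, our lower bounds let the outlier distributions vary between clusters. If all errors share one distribution, identification results such as that of \citet{Kot} become available, and the problem is a different one.

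\newpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $G$ is a standard normal vector of the appropriate dimension and $\phi$ is the $N(0,1)$ density. Constants may change between occurrences, and $\nu_0\le\min(\bz,1/2)$. We use two standard facts.

\emph{Two-point bound.} Suppose a mixture of laws admissible under $\theta_0$ and a mixture of laws admissible under $\theta_1$ have total variation distance below $1/2$. Then $r_m(R)\ge\|R_1-R_0\|/2$, and likewise for $\beta$ and $\sigma^2$. Otherwise an estimator would yield a test whose two error probabilities sum to at most $1/2$.

\emph{Common contamination} \citep{Huber,CGR}. If densities $f$ and $f'$ have total variation distance $\tau\le\nu$, then the density $\max(f,f')/(1+\tau)$ dominates both $(1-\nu)f$ and $(1-\nu)f'$.

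\section{Proof of the lower bounds in Theorems \ref{main} and \ref{finite}}

It suffices to treat $\gamma=0$. Let $\beta=0$, $\sigma=1$, $\zeta_{1ij}=\nu$ and $\zeta_{2i}=0$. For a unit vector $v$, put
\[
R_0=I,\qquad R_1=I+s^2vv^\top,\qquad s^2=\frac{\nu^2}{100K^2n}.
\]
Let $\ell(d)=e^{-|d|}/2$. Under $R_1$, give every error the density $f=(1-\nu)\phi+\nu\ell$. Fix a cluster and write $t_j=z_{ij}^\top v$. Its response has the same law as under $R_0$ with an error vector of density
\begin{equation}\label{target}
E\prod_{j=1}^nf(d_j-t_jU),\qquad U\sim N(0,s^2).
\end{equation}
We show that \eqref{target} is a mixture of admissible product laws.

Write $f(d-t_ju)=(1-\nu)\phi(d)+\nu\ell(d)F_j(u,d)$, so that
\[
F_j(u,d)=\frac{\ell(d-t_ju)}{\ell(d)}+\frac{1-\nu}{\nu}\,\frac{\phi(d-t_ju)-\phi(d)}{\ell(d)},\qquad
\int\ell(d)F_j(u,d)\,\mathrm dd=1 .
\]
We have $|\ell(d-a)/\ell(d)-1|\le e^{|a|}-1$. Since $|\phi'|\le2\ell$, we also have $|\phi(d-a)-\phi(d)|\le2\ell(d)(e^{|a|}-1)$. Hence
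\[
|F_j(u,d)-1|\le\frac2\nu(e^{K|u|}-1)\le e^{2K|u|/\nu}-1 .
\]
Let $V=2KU/\nu$, which has variance $1/(25n)$. Each $F_j(U,d_j)$ has modulus at most $e^{|V|}$, and is nonnegative if $|V|\le\log2$. It is at least $1/2$ if $|V|\le\log(3/2)$, an event of probability at least $3/4$ by Chebyshev's inequality. Moreover,
\[
E[e^{n|V|};|V|>\log2]\le16^{-n}Ee^{5n|V|}\le2\cdot16^{-n}e^{n/2}.
\]
Therefore, for all $d_1,\dots,d_n$,
\[
E\prod_jF_j(U,d_j)\ge2^{-n}\{3/4-2(\sqrt e/8)^n\}>0 .
\]
By Fubini's theorem, $\Delta(d)=E\prod_j\ell(d_j)F_j(U,d_j)$ is a probability density on $\mathbb R^n$.

Draw $d$ from $\Delta$, and let $\delta_{ij}$ be the point mass at $d_j$. Given $d$, the errors are independent and admissible. Integrating over $d$ for fixed $U$, and then over $U$, shows that the mixed error law is \eqref{target}. Doing this independently in every cluster makes the data laws under $R_0$ and $R_1$ equal. Thus $r_m(R)\ge s^2/2$.

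For $\beta$, apply common contamination to $N(0,1)$ and $N(x_{ij}^\top\beta_1,1)$ with $|\beta_1|=c\nu$. For $\sigma^2$, apply it to $N(0,1)$ and $N(0,1+c\nu)$. For the term $\eta$ in Theorem~\ref{finite}, apply it to the random effects laws $N(0,I)$ and $N(0,I+c\eta vv^\top)$. For the term $m^{-1/2}$, compare $R=I$ with $R=I+cm^{-1/2}vv^\top$ without contamination. The Kullback--Leibler divergence is $O(c^2)$ even if all $b_i$ are observed. \qed

\section{Proof of the upper bounds in Theorem \ref{main}}\label{S2}

Put $\kappa=4\gamma K+1$. Every law in the class satisfies
\begin{equation}\label{free}
\zeta_{1ij}\le\bz,\qquad\zeta_{1ij}\int e^{-\kappa d^2/8}\delta_{ij}(\mathrm dd)\le\nu .
\end{equation}
This condition does not involve $\theta$.

\subsection{Weighted moments}

Let $B$ be a set of $r\le q$ rows of a cluster. Let $W(e)=P(e)e^{-\kappa|e|^2/2}$ on $\mathbb R^r$, where $P$ is a polynomial of degree at most two with coefficients bounded by $K$. For $w\in\mathbb R^r$,
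\begin{equation}\label{split}
|EW(\ep_B+w)-\pi_BEW(\sigma G+w)|\le C\min(1,\nu e^{\kappa|w|^2/4}),
\end{equation}
where $\pi_B=\prod_{j\in B}(1-\zeta_{1ij})\ge(1-\bz)^q$. To see this, suppose that error $j$ is an outlier with value $d$. Then
\[
|W|\le Ce^{-\kappa(d+w_j)^2/4}\le Ce^{\kappa w_j^2/4}e^{-\kappa d^2/8}.
\]
Now sum over $j$, and use \eqref{free} and the boundedness of $W$.

With $H=1+\kappa\sigma^2$ and $Y=\sigma G+w$, completing the square gives
\begin{align}
E[a^\top Ye^{-\kappa|Y|^2/2}]&=a^\top w\,H^{-r/2-1}e^{-\kappa|w|^2/(2H)},\label{g1}\\
E[(Y^2-a)e^{-\kappa Y^2/2}]&=(\sigma^2/H+w^2/H^2-a)H^{-1/2}e^{-\kappa w^2/(2H)}\qquad(r=1).\label{g2}
\end{align}

\subsection{Separating two parameter values}

Take $\theta_0,\theta_1\in\Theta$, and put $S=R_1-R_0$ and $s^2=\|S\|\le K$. Label the pair so that $Sv=s^2v$ for a unit vector $v$. Let $S_+$ and $S_-$ be the positive and negative parts of $S$, and set
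\[
\bar R=R_0-S_-=R_1-S_+,\qquad U_0=S_-^{1/2}G,\qquad U_1=S_+^{1/2}G .
\]
The matrix $\bar R$ need not be positive semidefinite. We have $v^\top U_0=0$, $v^\top U_1=s\,v^\top G$ and $|U_l|\le s|G|$. For $l=0,1$, define
\[
e_i^{(l)}=\ep_i+X_i(\beta_l-\beta_0)+Z_iU_l,
\]
where the errors are independent of $G$, follow \eqref{mix} with $\sigma=\sigma_l$, and satisfy \eqref{free}.

\begin{lem}\label{sep}
There is a constant $C_*$ with the following property for $\nu\le\nu_0$. Suppose that
\begin{equation}\label{far}
\max\{|\beta_1-\beta_0|/\nu,\ |\sigma_1^2-\sigma_0^2|/\nu,\ ns^2/\nu^2\}>C_* .
\end{equation}
Then there are functions $f_i$ and a number $t\ge\nu^n$ such that, for all such error laws and all weights $\omega_i\in[1-\bz,1]$,
\[
\frac1m\sum_i\omega_iEf_i(e_i^{(0)})\le t,\qquad\frac1m\sum_i\omega_iEf_i(e_i^{(1)})\ge2t .
\]
Each $f_i$ is an average of functions $P(e_J)e^{-\kappa|e_J|^2/2}$ with $J\neq\emptyset$. For given $n$, the degrees and coefficients of the polynomials $P$ are bounded uniformly.
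\end{lem}

\begin{proof}
Condition on $G$ and take $w=X_{iB}(\beta_l-\beta_0)+Z_{iB}U_l$. For some $C_0\ge1$, the right side of \eqref{split} is at most
\[
\varrho=C_0\min(1,\nu e^{C_0s^2|G|^2}).
\]
Put $\nu'=(E\varrho^2)^{1/2}\ge\nu$. By dominated convergence, $\nu'\to0$ as $\nu\to0$, uniformly in $s^2\le K$. There is also a constant $s_0>0$ such that, for $k\ge1$,
\begin{equation}\label{mom}
E\varrho^k\le(2C_0\nu)^k\quad\text{whenever }ks^2\le s_0^2 .
\end{equation}
In particular, $\nu'\le2C_0\nu$ if $2s^2\le s_0^2$. Let $D=|\beta_1-\beta_0|$, and let $\bar k\ge n/(2K)$ be the largest even integer not exceeding $\max(2,n/K)$. We choose large constants $A_1,A_2,A_3$ in this order, and then a small $\nu_0$.

\emph{Case 1: $D\ge A_1\nu'$.} With $u=(\beta_1-\beta_0)/D$, take
\[
f_i(e)=n^{-1}\sum_j(x_{ij}^\top u)\,e_je^{-\kappa e_j^2/2}.
\]
A clean error plus $z_{ij}^\top U_l$ is centered normal with bounded variance. By \eqref{g1}, the clean part of the mean of the $j$th term is zero for $l=0$, and at least $cD(x_{ij}^\top u)^2$ for $l=1$. By \eqref{split} and (C1), the two weighted averages are at most $\nu'$ and at least $cD-\nu'$, respectively. Take $t=\nu'$ and $A_1$ large.

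\emph{Case 2: $D<A_1\nu'$ and $\bar ks^2\ge A_2^2\nu^2$.} Let $k$ be the smallest positive even integer with $ks^2\ge A_2^2\nu^2$. Then $k\le\bar k$. If $k>2$, then $ks^2\le2A_2^2\nu^2$, which is as small as we wish. Using $k$ disjoint blocks, take
\[
f_i(e)=\prod_B(v^\top Z_{iB}^{-1}e_B)\,e^{-\kappa|e_B|^2/2}.
\]
Given $G$, the factors are independent. By \eqref{split} and \eqref{g1}, their conditional means are $\rho_BT+r_B$, where $T=v^\top U_l$ and
\[
\rho:=ce^{-Cs^2|G|^2}\le\rho_B\le1,\qquad|r_B|\le\xi:=CA_1\nu'+\varrho .
\]
We have $E\xi^k\le(C_1\nu')^k=:t$, where $C_1\ge1$ does not depend on $A_2$. This follows from Minkowski's inequality, using the definition of $\nu'$ if $k=2$ and \eqref{mom} if $k>2$. For $l=0$ we have $T=0$, so $|Ef_i|\le t$. It remains to show that $Ef_i\ge2t/(1-\bz)$ for $l=1$.

If $k=2$, then
\[
Ef_i\ge E(\rho^2T^2-2|T|\xi-\xi^2)\ge cs^2-2sC_1\nu'-(C_1\nu')^2 .
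\]
This suffices when $s/\nu'$ is large. If $2s^2\le s_0^2$, then $s/\nu'\ge A_2/(2\sqrt2\,C_0)$. Otherwise $s/\nu'\ge s_0/(\sqrt2\,\nu')$, which is large for small $\nu_0$.

If $k>2$, we use the inequality
\begin{equation}\label{prod}
\prod_B(\rho_BT+r_B)\ge(\rho|T|/2)^k-(4\xi/\rho)^k .
\end{equation}
When $\rho|T|\ge2\xi$, it holds because all factors have the sign of $T$ and modulus at least $\rho|T|/2$. Otherwise, it holds because each factor has modulus at most $3\xi/\rho$, while $\rho|T|/2\le\xi$.

Since $ks^2$ is small, $\nu'\le2C_0\nu$ and $\xi/\rho\le CA_1\nu e^{Cs^2|G|^2}$. Hence $E(4\xi/\rho)^k\le(C_2\nu)^k$, where $C_2$ does not depend on $A_2$. For the same reason $\rho^k\ge c^ke^{-|G|^2/2}$, and so
\[
E(\rho|T|/2)^k\ge(cs/2)^k\,2^{-(k+q)/2}(k-1)!!\ge(c's\sqrt k)^k\ge(c'A_2\nu)^k .
\]
Here we used $(k-1)!!\ge(k/e)^{k/2}$. Thus $Ef_i\ge(c'A_2\nu)^k-(C_2\nu)^k$, while $t\le(2C_0C_1\nu)^k$. One large $A_2$ works for all $k$.

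\emph{Case 3: neither case above holds, and $|\sigma_1^2-\sigma_0^2|\ge A_3\nu$.} Now $s\le A_2\nu$, $\nu'\le2C_0\nu$ and $D\le2C_0A_1\nu$. Take
\[
f_i(e)=\operatorname{sign}(\sigma_1-\sigma_0)\{e_1^2-\sigma_0^2/(1+\kappa\sigma_0^2)\}e^{-\kappa e_1^2/2}.
\]
By \eqref{split} and \eqref{g2}, the means are at most $C\nu$ for $l=0$, and at least $cA_3\nu-C\nu$ for $l=1$. Take $t=C\nu$ with $C\ge1$, and $A_3$ large.

If no case holds, then $D\le2C_0A_1\nu$, $s^2\le2KA_2^2\nu^2/n$ and $|\sigma_1^2-\sigma_0^2|\le A_3\nu$. This contradicts \eqref{far} for large $C_*$.
\end{proof}

\subsection{The estimator}

We first turn $f_i$ into a function of the data. Write a term of $f_i$ as $f(e_J)=\int e^{\ii u^\top e_J}\widehat f(u)\,\mathrm du$, and replace it by the real function
\[
g(y_i)=\int_{|u|\le L}\exp\Big\{\ii u^\top(y_i-X_i\beta_0)_J+\tfrac12u^\top Z_{iJ}\bar RZ_{iJ}^\top u\Big\}\widehat f(u)\,\mathrm du .
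\]
Call the resulting average $g_i$. We now make three approximations. Each is uniform over pairs in $\Theta$, over clusters and over $m$, with choices that depend on $n$ and $\nu$.

First, let the parameter be $\theta_l$ and let $b_i\sim N(0,R_l)$. Since $R_l-\bar R$ is the covariance of $U_l$, the mean of $g(y_i)$ differs from that of $f(e^{(l)}_{iJ})$ by at most $\int_{|u|>L}|\widehat f|$. Choose $L$ so that this is at most $\nu^n/10$. The functions $g$ are then uniformly bounded and uniformly Lipschitz.

Second, consider outlying random effects. The truncated functions whose Fourier transforms define $g$ form a relatively compact subset of $L^1$. By the Riemann--Lebesgue lemma, there is $L'$ such that $|g(y_i)|\le\nu^n/20$ whenever $|z_{ij}^\top b_i+\ep_{ij}|>L'$ for some $j\in J$. By \eqref{overlap} and Markov's inequality, outlying random effects contribute at most
\[
\nu^n/20+\sup|g|\,e^{\gamma KL'^2/2}\eta
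\]
in absolute value to $Eg(y_i)$. Choose $\eta_0$ so that this is at most $\nu^n/10$.

Third, take a finite $h$-net of $\Theta$, and let $\theta^\circ$ be a net point nearest to the true $\theta$. Replace $\theta$ by $\theta^\circ$, keeping $\zeta_{1ij}$ and $\delta_{ij}$. This preserves \eqref{free}. By coupling the normal variables, it changes the mean of $g_i$ given a clean random effect by $O(\sqrt h)$. Choose $h\le\nu^2/n$ so that the change is at most $\nu^n/10$.

We finish with a tournament of tests, as in \citet{Birge}. For each pair of net points satisfying \eqref{far}, reject $\theta_0$ if $m^{-1}\sum_ig_i(y_i)>3t/2$, and reject $\theta_1$ otherwise. Let $\widehat\theta$ be the first net point that is never rejected, or a fixed point if there is none.

Apply Lemma~\ref{sep} with $\omega_i=1-\zeta_{2i}$. In each test involving $\theta^\circ$, the mean of the statistic is on the side favorable to $\theta^\circ$ by at least $t/2-3\nu^n/10\ge\nu^n/5$. By Hoeffding's inequality, $\theta^\circ$ is never rejected, with probability tending to one uniformly. On that event the pair $\{\widehat\theta,\theta^\circ\}$ cannot satisfy \eqref{far}. This gives all three upper bounds. \qed

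\section{Proof of the upper bound in Theorem \ref{finite}}

All $O_p$ terms are uniform over the class. Divide the objective defining $\widetilde\beta$ by $mn$. Its gradient at the true $\beta$ is an average of $m$ independent bounded vectors. By symmetry of the clean residuals, its mean is $O(\nu+\eta)$. On the unit ball around $\beta$, its Hessian dominates
\[
c(mn)^{-1}\sum_{i,j}x_{ij}x_{ij}^\top1\{|y_{ij}-x_{ij}^\top\beta|\le1\},
\]
which by (C1) dominates $c'I$ with probability tending to one. Convexity gives
\begin{equation}\label{beta}
|\widetilde\beta-\beta|\le C(\nu+\eta)+O_p(m^{-1/2}).
\end{equation}

Fix $|v|\le2$. Let $N_-(h)$ and $N_+(h)$ be the numerator and denominator in \eqref{cos}, divided by $m$ and computed with $\beta+h$ in place of $\widetilde\beta$. Each derivative in $h$ of a summand is bounded, so each derivative of $N_\pm-EN_\pm$ has variance $O(1/m)$. The Sobolev inequality on the unit ball then yields
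\[
\sup_{|h|\le1}|N_\pm(h)-EN_\pm(h)|=O_p(m^{-1/2}).
\]
Put $\chi_i=E\exp\{\ii v^\top Z_{iB}^{-1}(\ep_i-X_ih)_B\}$, and define $\chi_i'$ from $B'$. By independence,
\[
EN_-(h)=\frac1m\sum_i\operatorname{Re}(\chi_i\overline{\chi_i'}),\qquad
EN_+(h)=\frac{e^{-2v^\top Rv}}m\sum_i\operatorname{Re}(\chi_i\chi_i')+O(\eta).
\]
Each of $\chi_i,\chi_i'$ is within $C(\nu+|h|)$ of a real number in $[c,1]$. So both expectations are bounded away from zero for small $\nu,\eta,|h|$, and
\[
\operatorname{Re}(\chi_i\overline{\chi_i'})-\operatorname{Re}(\chi_i\chi_i')=2\operatorname{Im}\chi_i\operatorname{Im}\chi_i'=O\{(\nu+|h|)^2\}.
\]
Taking logarithms and using \eqref{beta} gives $|\widehat Q(v)-v^\top Rv|\le C(\eta+\nu^2)+O_p(m^{-1/2})$. Polarization gives the same bound for $\widehat R$. \qed

\section{Proof of Theorem \ref{sharp}}

The following lemma identifies the extremal configuration.

\begin{lem}\label{herm}
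Let $V$ be bounded and independent of $G\sim N(0,1)$. If $Y=V+G$ has the same first $2k-2$ moments as a variable $Y'$ with values in $[-a,a]$, then $a\ge\lambda_k$.
\end{lem}

\begin{proof}
Let $p_0,\dots,p_{k-1}$ be the orthonormal polynomials of $Y$, with positive leading coefficients. They are orthonormal for $Y'$ as well. Let $\alpha_j$ be the leading coefficient of $p_{j-1}$ divided by that of $p_j$.

For a polynomial $p$ of degree $j$, expansion in Hermite polynomials gives $Ep'(v+G)^2\le jEp(v+G)^2$ for each $v$. Hence $Ep_j'(Y)^2\le j$. The coefficient of $p_{j-1}$ in $p_j'$ is $j/\alpha_j$, so $\alpha_j\ge\sqrt j$.

The matrix $J=(E[Y'p_r(Y')p_s(Y')])_{0\le r,s<k}$ has norm at most $a$. It is tridiagonal with off-diagonal entries $\alpha_1,\dots,\alpha_{k-1}$. With $D=\operatorname{diag}((-1)^r)$, its off-diagonal part is $(J-DJD)/2$, which also has norm at most $a$. The norm of a nonnegative matrix is monotone in its entries. Replacing $\alpha_j$ by $\sqrt j$ gives the Jacobi matrix of the Hermite polynomials, whose largest eigenvalue is $\lambda_k$.
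\end{proof}

\subsection{Lower bound}

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put $a=\sqrt{\pi/2}\,\sigma\nu$. The function $(1-\nu)\max_{|w|\le a}\phi_\sigma(\cdot+w)$ has integral $(1-\nu)(1+\nu)\le1$. Choose a density $f$ above it. Then $f(\cdot-w)$ is an admissible error density whenever $|w|\le a$.

Put $s=a/\lambda_k$. By Gauss quadrature, there is a variable $W$ on $k$ points of $[-a,a]$ with the same first $2k-1$ moments as $N(0,s^2)$. Let $\beta=0$. Under $R_0=1$, draw independent copies $W_i$ and give the errors of cluster $i$ the density $f(\cdot-W_i)$. Under $R_1=1+s^2$, give all errors the density $f$.

In both cases a cluster consists of one latent variable plus independent errors with density $f$. The latent densities $f_0$ and $f_1$ are those of $G+W$ and $N(0,1+s^2)$. Expand $\phi(x-u)$ in $u$ to order $2k-1$. Since $|\phi^{(2k)}(y)|\le C_ke^{-5y^2/12}$, the remainder is at most $C_k|u|^{2k}e^{-x^2/3+5u^2/3}$. Matching of moments gives, for small $s$,
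\begin{equation}\label{close}
|f_0(x)-f_1(x)|\le C_ks^{2k}e^{-x^2/3}.
\end{equation}

Along the part of the sequence where $m^{-1/2}\ge\eta$, we have $m\nu^{4k}\to0$. By \eqref{close}, $\int(f_0-f_1)^2/f_1=O(\nu^{4k})$. So the total variation distance between the data laws tends to zero.

Along the remaining part, $\eta\gg\nu^{2k}$. Under $R_0$, contaminate $b_i$ by $N(0,2)$ with probability $\eta$. The latent density becomes $(1-\eta)f_0+\eta f_2$, where $f_2(x)\ge ce^{-x^2/3}$. By \eqref{close}, it eventually dominates $(1-\eta)f_1$. It is therefore an admissible law for $b_i$ under $R_1$, and the data laws can be made equal.

In either case, eventually $r_m(R)\ge s^2/2=\pi\sigma^2\nu^2/(4\lambda_k^2)$.

\subsection{Upper bound}

Fix an odd real trigonometric polynomial $\psi(e)=\sum_\omega c_\omega e^{\ii\omega e}$ with $|\psi|\le1$ and
\[
A:=E\psi'(\sigma G)=\sigma^{-1}E[G\psi(\sigma G)]>0 .
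\]
Fej\'er means of a square wave with a long period bring $A$ arbitrarily close to $\sqrt{2/\pi}/\sigma$.

For $1\le r\le2k-2$, let $M_r(\mu,T)$ be the average, over $i$ and over distinct $j_1,\dots,j_r$, of
\[
\sum_{\omega_1,\dots,\omega_r}c_{\omega_1}\cdots c_{\omega_r}
\exp\Big\{\ii\sum_{a=1}^r\omega_a(y_{ij_a}-\mu)+\frac T2\Big(\sum_{a=1}^r\omega_a\Big)^2\Big\}.
\]
If $T\le R$ and $b_i\sim N(0,R)$, this expression has mean
\[
E\prod_a\psi(\ep_{ij_a}+U),\qquad U\sim N(\beta-\mu,R-T).
\]
For bounded $T$, the statistic $M_r$ is a finite combination, with bounded coefficients, of averages of bounded variables that do not involve $(\mu,T)$. Sampling error and outlying random effects therefore change it by $O_p(\eta+m^{-1/2})=o_p(\nu^r)$, uniformly in $(\mu,T)$.

Next, $E\psi(\ep_{ij}+u)=w_{ij}+Au+O(\nu|u|+u^2)$, where $w_{ij}=E\psi(\ep_{ij})\in[-\nu,\nu]$. Let $\bar w_i=n^{-1}\sum_jw_{ij}$. In case (b), $w_{ij}=\bar w_i$. In case (a), allowing repeated indices changes the average of $E\prod_a(w_{ij_a}+AU)$ by $O(\nu^r/n)$. Thus, for any fixed $C$, uniformly over $|\mu-\beta|\le2C\nu$ and $0\le R-T\le2C\nu^2$,
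\begin{equation}\label{M}
\nu^{-r}M_r(\mu,T)=E\Big(V+\frac{A\sqrt{R-T}}{\nu}\,G\Big)^r+o_p(1).
\end{equation}
Here $V$ is independent of $G$ and uniform on the $m$ values $\{\bar w_i+A(\beta-\mu)\}/\nu$, which are uniformly bounded. The remainder is uniform over the class. Choose $\alpha\to0$ so slowly that it is $o_p(\alpha)$.

By \eqref{beta} and Theorem~\ref{finite}, there is $C$ such that $(\beta,R)$ lies in the rectangle
\[
|\mu-\widetilde\beta|\le C\nu,\qquad|T-\widehat R|\le C\nu^2
\]
with probability tending to one. Let $\mathcal M$ be the compact set of vectors of the first $2k-2$ moments of laws on $[-1,1]$. Call a point of the rectangle \emph{feasible} if $(\nu^{-r}M_r(\mu,T))_{r\le2k-2}$ is within distance $\alpha$ of $\mathcal M$. Let $\widehat T$ be the least $T$ among feasible points, or $\widehat R$ if there are none.

By \eqref{M}, $(\beta,R)$ is feasible with probability tending to one, and then $\widehat T\le R$. Put $u=A(R-\widehat T)^{1/2}/\nu$, which is bounded. By \eqref{M} again, the moments of $V+uG$ are within $2\alpha$ of $\mathcal M$, with probability tending to one. For any limit point $(V_*,u_*)$ of such pairs, the moments of $V_*+u_*G$ lie in $\mathcal M$. After rescaling, Lemma~\ref{herm} gives $u_*\le1/\lambda_k$. By compactness, with probability tending to one uniformly,
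\[
0\le R-\widehat T\le\{1+o(1)\}\frac{\nu^2}{A^2\lambda_k^2}.
\]
The estimator $\widehat T+\nu^2/(2A^2\lambda_k^2)$ therefore has error at most $\{1+o(1)\}\nu^2/(2A^2\lambda_k^2)$. Letting $A$ approach $\sqrt{2/\pi}/\sigma$ completes the proof. \qed

\section{Proof of Theorem \ref{dep}}

Let $\beta=0$ and $\sigma=1$. Since $P(|G|>L)\le2^{q/2}e^{-L^2/4}$, we can take $L^2=Cn\log(1/\nu)$ so that
\[
\alpha:=P(|G|>L)\le\tfrac12(\nu/4)^n .
\]
Put $s=\nu/(2KL)$, $R_0=I$ and $R_1=(1+s)^2I$. Fix a cluster, and write its random effect as $(1+ls)G$ in model $l\in\{0,1\}$.

When $|G|>L$, we leave the errors normal. Let $\Gamma$ be the contribution of this event to the law of $y_i$ in model 1, minus its contribution in model 0. Then $\Gamma$ has total mass zero and total variation norm at most $2\alpha$.

When $|G|\le L$, the two clean conditional laws of $y_{ij}$ have total variation distance at most $KsL=\nu/2$. Let $H_{j,G}$ be their common contamination, which dominates $1-\nu/2$ times each. On signed measures on $\mathbb R^n$, let $\Pi_j$ be the operator that redraws coordinate $j$ from $H_{j,G}$. It is idempotent, preserves mass and has norm one. Hence
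\[
T_j=\tfrac\nu2I+(1-\tfrac\nu2)\Pi_j\quad\text{has inverse}\quad\tfrac2\nu\{I-(1-\tfrac\nu2)\Pi_j\},
\]
of norm at most $4/\nu$. The measure $(T_1\cdots T_n)^{-1}\Gamma/(1-\alpha)$ thus has mass zero and norm at most two. Adding the same multiple of a point mass to its positive and negative parts expresses it as $\Delta_{0,G}-\Delta_{1,G}$, a difference of probability measures that depend measurably on $G$.

In model $l$, draw a random function $d(\cdot)$, independently of $G$, such that $d(g)\sim\Delta_{l,g}$ for each $|g|\le L$. This is possible because any probability kernel into $\mathbb R^n$ can be realized from one uniform variable. Given this function and $G$ with $|G|\le L$, generate the $y_{ij}$ independently. Each equals $d_j(G)$ with probability $\nu/2$, and otherwise has law $H_{j,G}$. These laws dominate $(1-\nu/2)^2\ge1-\nu$ times the clean ones, so they are admissible.

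After averaging over $d(\cdot)$, the law of $y_i$ given such a $G$ is $T_1\cdots T_n\Delta_{l,G}$. The law of $y_i$ in model 0 minus that in model 1 is therefore
\[
(1-\alpha)\frac{\Gamma}{1-\alpha}-\Gamma=0 .
\]
Repeating this independently in each cluster and applying the two-point bound gives $r_m(R)\ge\|R_1-R_0\|/2\ge s$. \qed

\end{document}
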